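# UNIVERSALLY CONSISTENT DENSITY ESTIMATION FOR LINEAR PROCESSES WITH KNOWN MEAN

Claude

*Autonomous unpublished manuscript*

## Summary

Let $X_1,\dots,X_n$ be observations on a linear process $X_t=\sum_{r\ge0}g_rZ_{t-r}$ with independent and identically distributed $Z_t$, and suppose that $X_1$ has mean zero and a density $f$. It is shown that a kernel estimator whose bandwidth is computed from the maximum of the periodogram converges to $f$ in $L_1$, in probability, whenever $Z_1$ has finite variance or, more generally, satisfies a weak tail condition. The $Z_t$ may be discrete, $f$ is arbitrary, and no rate of decay is imposed on $g_r$. Joint densities are covered as well.

Three converse results are proved. If the mean is unknown, then no estimator and no classification rule is consistent for all such processes, even when $Z_t=\pm1$. For estimators which are almost everywhere continuous in the data, finite variance cannot be replaced by finite moments of all orders below two. For the same estimators, convergence in probability cannot be replaced by almost sure convergence.

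*AMS subject classifications:* Primary 62G07; secondary 62M10, 62H30.

*Key words:* Linear processes, universal consistency, kernel estimators, periodogram, discriminant analysis.

## 1. Introduction

Let $X_1,\dots,X_n$ be random variables (r.v.) with a common probability density function (p.d.f.) $f$. When they are independent, the kernel estimator converges to $f$ in $L_1$ for every $f$, and convergence in probability is equivalent to almost sure (a.s.) convergence (Devroye [6]). Classification rules built from it therefore attain the Bayes error in the limit. For stationary ergodic sequences the kernel estimator can fail (Györfi and Lugosi [8]), and so can every other estimator (Adams and Nobel [1]) and every classification rule (Nobel [11]). Positive results for ergodic sequences are available when there are conditional densities given the past (Györfi and Masry [9]) or known bounds on the variation of $f$ (Nobel, Morvai and Kulkarni [12]).

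With discriminant analysis in view, Chanda [4] asked whether density estimates behave as they do in the independent case when the data come from a linear process

$$X_t=\sum_{r=0}^\infty g_rZ_{t-r}.\tag{1.1}$$

Here the $Z_t$ are independent and identically distributed (i.i.d.) and the series converges a.s. He proved asymptotic normality and a.s. convergence at a point. His assumptions were a smooth p.d.f. for $Z_1$, a moment and centering condition, and a rate of decay for $g_r$. Later work weakens these assumptions but retains some smoothness of $Z_1$ and some control of $g_r$ (Wu and Mielniczuk [16], Schick and Wefelmeyer [15], Honda [10]). Dedecker and Prieur [5] allow discrete $Z_t$ under summability conditions.

Our purpose is to decide whether $f$ can be estimated when smoothness and decay are both dropped. There need then be no conditional density given the past, and the ergodic theorem may converge arbitrarily slowly. We call an estimator $T_n$ *consistent* if $\int|T_n-f|\to0$ in probability. For processes with finite variance the answer is as follows.

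* If the mean is known, a single estimator is consistent for all processes (1.1) which have a p.d.f. (Theorem 2.1).
* If the mean is unknown, there is no such estimator (Theorem 3.1), although the mean itself can be estimated. In particular, no translation equivariant estimator can serve in Theorem 2.1. This excludes nonrandom bandwidths and the usual forms of cross-validation.
* Even if the mean is known, no estimator which is almost everywhere continuous in the data converges a.s. for all these processes (Theorem 4.1).

Theorem 2.1 also covers regularly varying tails of index greater than one. Theorem 3.4 shows, for almost everywhere continuous estimators, that some tail condition is needed. We do not know whether the continuity restriction can be removed from Theorems 3.4 and 4.1.

The reason for these results lies in the small coefficients. They can form a component of $X_t$ which smooths $f$ but hardly moves during the period of observation. We show that such a component either smooths the empirical distribution as well or produces a peak in the periodogram. A peak at frequency zero can be recognized only if the mean is known.

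The negative results follow the plan of [1], in which one process imitates another until the estimator is deceived. We also use the observation of Bickel and Bühlmann [3] that limits of linear processes can contain Gaussian and Poisson components.

## 2. The density estimate and its consistency

In this section $Z_t$ is real and $g_r\in\mathbb R^d$, with $g_r=0$ for $r<0$. This includes the vector of $d$ consecutive terms of a real linear process. Let $K$ be any p.d.f. on $\mathbb R^d$, let $K_h(x)=h^{-d}K(x/h)$, and define

$$\hat f_n(x)=n^{-1}\sum_{t=1}^nK_{h_n}(x-X_t),\qquad \Gamma_n=\sup_{\alpha\in\mathbb R}\Big|n^{-1}\sum_{t=1}^nX_te^{it\alpha}\Big|.\tag{2.1}$$

The observations in $\Gamma_n$ are not centered at the sample mean. Put $\Phi(u)=\mathrm E\min(1,u^2Z_1^2)$. We assume the following conditions.

**A.** $X_1$ has a p.d.f. $f$, $\mathrm E|X_1|<\infty$ and $\mathrm EX_1=0$.

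**B.** There is a constant $B_0$ such that $\Phi(u)/u\le B_0\Phi(v)/v$ whenever $0<u\le v\le1$.

**C.** The bandwidths $h_n$ are positive r.v.'s such that $h_n\to0$ and $\Gamma_n/h_n^{d+3}\to0$ in probability.

Condition A implies that $Z_1$ is nondegenerate and integrable. Condition B holds if $\mathrm EZ_1^2<\infty$, since $\Phi(u)$ is then of exact order $u^2$. In general

$$\Phi(u)/u=2u\int_0^{1/u}x\,\mathrm P(|Z_1|>x)\,dx .$$

Thus B also holds if $x\,\mathrm P(|Z_1|>x)$ is, for large $x$, of the exact order of a nonincreasing function. Lemma 2.2 shows that C holds for $h_n=\Gamma_n^{1/(d+4)}$.

**THEOREM 2.1.** *Let conditions A, B and C hold. Then $\int|\hat f_n-f|\to0$ in probability as $n\to\infty$.*

The proof rests on four lemmas. The letters $M$ and $c$ denote finite positive constants, independent of $n$, which may change from line to line. We write $\|\cdot\|_1$ for both the $L_1$ norm and the total variation norm, and $\tilde\mu$ for the Fourier transform of $\mu$. We often use the following standard fact about probability measures:

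$$\lambda_n\to\lambda\text{ weakly and }k\in L_1\quad\Longrightarrow\quad\|k*\lambda_n-k*\lambda\|_1\to0.\tag{2.2}$$

**LEMMA 2.2.** *Under condition A, $\mathrm E\,\Gamma_n\to0$.*

PROOF. Given $\varepsilon>0$, choose $m$ and a bounded function $\xi_t=\xi(Z_t,\dots,Z_{t-m})$ with mean zero and $\mathrm E|X_t-\xi_t|<\varepsilon$. Replacing $X_t$ by $\xi_t$ changes $\mathrm E\,\Gamma_n$ by less than $\varepsilon$. After this replacement

$$\Gamma_n^2\le2n^{-2}\sum_{k=0}^{n-1}\Big|\sum_{t=1}^{n-k}\xi_t\cdot\xi_{t+k}\Big| .$$

For $k>m$ the terms of the inner sum have mean zero, and each is correlated with a bounded number of the others. Hence $\mathrm E\,\Gamma_n^2\le Mn^{-1/2}$, and the lemma follows.

We next introduce a norm which measures the spread of a linear form in the $Z_j$. Let

$$\Psi(x)=\int_0^{|x|}\sup_{0<u\le v}\frac{\Phi(u)}u\,dv,\qquad \|b\|_*=\inf\Big\{x>0:\sum_j\Psi(b_j/x)\le1\Big\}.$$

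The function $\Psi$ is convex, and it is finite because $\Phi(u)\le|u|\mathrm E|Z_1|$. Thus $\|\cdot\|_*$ is a norm on the real sequences for which it is finite. It is shift invariant and nondecreasing in each $|b_j|$. Let $\varphi_0$ be the characteristic function (ch.f.) of $Z_1$, and put $\theta(b)=\prod_j|\varphi_0(b_j)|$.

**LEMMA 2.3.** *Let A and B hold. Then $\sum|g_r|^2<\infty$, and $\sum\Psi(x|g_r|)<\infty$ for every $x$. Moreover*

$$1-\theta(b)\le M\|b\|_*,\tag{2.3}$$

*and there is a $c_0>0$ such that*

$$\exp\{-M(1+\|b\|_*^2)\}\le\theta(b)\le M\exp(-c\|b\|_*)\qquad\text{if }\max_j|b_j|\le c_0.\tag{2.4}$$

*For a convergent series $Y=\sum b_jZ_j$ with $b\neq0$ we have*

$$\sup_a\mathrm P(|Y-a|\le x)\le Mx/\|b\|_*\qquad\text{if }x\ge\max_j|b_j|/c_0.\tag{2.5}$$

PROOF. Clearly $\Phi(xu)\le\max(1,x^2)\Phi(u)$ and $\Phi(u)\ge c\min(1,u^2)$. Also $\Psi(u)\ge\Phi(u/2)\ge\Phi(u)/4$, and B gives $\Psi\le B_0\Phi$ on $[-1,1]$. Further,

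$$1-|\varphi_0(u)|\le\mathrm E(1-\cos uZ_1)\le2\Phi(u).$$

For a bound in the other direction, let $u>0$ be small and put $l(u)=\mathrm E(Z_1^2;|Z_1|\le1/u)$. With $a=2B_0$, condition B gives

$$2\Phi(u)\le\Phi(au)\le a^2u^2l(u)+\Phi(u).$$

Since $Z_1$ is integrable and nondegenerate, it follows that

$$1-|\varphi_0(u)|^2\ge cu^2\,\mathrm E\big((Z_1-Z_2)^2;\,|Z_1|,|Z_2|\le1/u\big)\ge cu^2l(u)\ge c\,\Phi(u).$$

Thus $-\log|\varphi_0|$, $\Phi$ and $\Psi$ have the same order near zero.

Convergence of (1.1) implies that $g_r\to0$ and that $\prod_r|\varphi_0(u\cdot g_r)|>0$ for small $u$. This gives the two summability statements. By convexity, $\sum\Psi(b_j)\le\|b\|_*$ if $\|b\|_*\le1$, and $\sum\Psi(b_j)\ge\|b\|_*$ if $\|b\|_*>1$. Also $\sum\Phi(b_j)\le4(1+\|b\|_*^2)$. These inequalities give (2.3) and (2.4).

Finally, Esseen's inequality ([13], Chapter III) bounds the left side of (2.5) by $Mx\int_0^{1/x}\theta(ub)\,du$. Hence (2.5) follows from (2.4).

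For a unit vector $e$, let $g^{e,s}=(e\cdot g_{s-j})_{j\in\mathbb Z}$ be the coefficient sequence of $e\cdot X_s$. For $J\subset\mathbb Z$ let $J_t=\{s:1\le s\le n,\ s-t\in J\}$. Define the nonrandom quantities

$$\tau_n=n^{-1}\|1_{\{1,\dots,n\}}\|_*,\qquad \gamma_n=\sup_{e,J}\;n^{-2}\sum_{t=1}^n\Big\|\sum_{s\in J_t}g^{e,s}\Big\|_* .$$

Note that $\tau_n\ge cn^{-1/2}$.

**LEMMA 2.4.** *Under A and B, $(\tau_n+\gamma_n)/\Gamma_n$ is bounded in probability. In particular $\tau_n+\gamma_n\to0$.*

PROOF. Every linear form used below has coefficients bounded by

$$n^{-1}\sup_j\sum_{t=1}^n|g_{t-j}|=o(n^{-1/2})=o(\tau_n).\tag{2.6}$$

Choose $e$ and $r$ with $a=|e\cdot g_r|>0$, and let $b(\alpha)=n^{-1}\sum_{t=1}^ne^{it\alpha}g^{e,t}$. For $n$ consecutive values of $j$, the mean of $|b_j(\alpha)|$ over $0\le\alpha\le2\pi$ is at least $a/n$. By convexity and monotonicity of the norm, there is an $\alpha$ for which the real or the imaginary part of $b(\alpha)$ has norm at least $a\tau_n/2$. The corresponding linear form is at most $\Gamma_n$ in modulus. By (2.5) and (2.6), $\limsup\mathrm P(\Gamma_n\le\varepsilon\tau_n)\le M\varepsilon$ for every $\varepsilon>0$.

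Now choose $e$ and $J\subset(-n,n)$ which attain at least half the supremum defining $\gamma_n$. Let $Y_t=n^{-1}\sum_{s\in J_t}e\cdot X_s$, and let $m_t$ be the norm of its coefficient sequence. Then $n^{-1}\sum_{t=1}^nm_t\ge\gamma_n/2$. Since $Y_t$ is a convolution, Parseval's identity gives $\sum_{t\in\mathbb Z}Y_t^2\le|J|\Gamma_n^2$. Therefore

$$n^{-1}\sum_{t=1}^n|Y_t|\le2\Gamma_n .$$

For large $n$, (2.5) and (2.6) give $\mathrm P(|Y_t|+\tau_n\le\varepsilon m_t)\le M\varepsilon$; the event is empty if $\varepsilon m_t<\tau_n$. By Markov's inequality, with probability at least $1-2M\varepsilon$ the indices at which this event occurs carry at most half of $\sum m_t$. In that case $2\Gamma_n+\tau_n\ge\varepsilon\gamma_n/4$. This proves the first assertion, and the second follows from Lemma 2.2.

We now separate the large coefficients from the small ones. Put

$$\delta=\tau_n^{1/(d+3)},\qquad I=\{r:|g_r|>\delta\},\qquad F_t=a_n+\sum_{r\in I}g_rZ_{t-r},\qquad D_t=X_t-F_t,$$

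where the constant vector $a_n$ will be chosen later. Then $|I|\le M\delta^{-2}$ and $\sum_{r\in I}|g_r|\le M/\delta$. Let $\nu$ and $\lambda$ be the laws of $F_0$ and $D_0$, so that $\nu*\lambda=f$. Let $\mu$ and $\rho$ be the empirical distributions of $X_1,\dots,X_n$ and $D_1,\dots,D_n$. Define the seminorm

$$N(u)=\|(u\cdot g_r)_{r\notin I}\|_* .$$

All these objects depend on $n$. By Lemma 2.3 and dominated convergence, $\sup_{|u|\le1}N(u)\to0$.

**LEMMA 2.5.** *Under A and B, for any choice of $a_n$,*

$$\mathrm E|\tilde\mu(u)-\tilde\nu(u)\tilde\rho(u)|^2\le M\delta^{d+1}(1+|u|),\tag{2.7}$$

$$\mathrm E|\tilde\rho(u)|^2\le Me^{-cN(u)}+M(\gamma_n+\delta^{d+2})|u|\qquad\text{if }2\delta|u|\le c_0.\tag{2.8}$$

PROOF. The difference in (2.7) is the average of the r.v.'s $\xi_t=(e^{iu\cdot F_t}-\tilde\nu(u))e^{iu\cdot D_t}$. Suppose that $k=s-t\notin I-I$. Delete from $D_s$ the terms involving $Z_{t-r}$, $r\in I$. The centered factor of $\xi_t$ is then independent of all the other factors of $\xi_t\bar\xi_s$. Hence

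$$|\mathrm E\,\xi_t\bar\xi_s|\le M|u|\sum_{r\in I}|g_{k+r}| .$$

There are at most $|I|^2$ other values of $k$. By the Schwarz inequality, the left side of (2.7) is at most $M|I|^2/n+M|u||I|n^{-1/2}$. Since $|I|n^{-1/2}\le M\delta^{-2}\tau_n=M\delta^{d+1}$, we obtain (2.7).

In (2.8) we may assume $N(u)\ge1$. Let $b^t$ be the coefficient sequence of $u\cdot D_t$, so that $\|b^t\|_*=N(u)$. Put

$$J=\{k:\|b^k-b^0\|_*\le N(u)/2\},\qquad p=n^{-2}\sum_{t=1}^n|J_t| .$$

By (2.4),

$$\mathrm E|\tilde\rho(u)|^2\le n^{-2}\sum_{s,t}\theta(b^s-b^t)\le Me^{-cN(u)}+p .$$

The triangle inequality gives $\|\sum_{s\in J_t}b^s\|_*\ge|J_t|N(u)/2$. The coefficient sequence of $\sum_{s\in J_t}u\cdot F_s$ is $\sum_{r\in I}(u\cdot g_r)1_{J_t-r}$, which has norm at most $M|u|n\tau_n/\delta$. Since $D_s=X_s-F_s$, summation over $t$ yields

$$pN(u)/2\le|u|(\gamma_n+M\tau_n/\delta).$$

This proves (2.8).

PROOF OF THEOREM 2.1. Replacing $K$ by another p.d.f. $K'$ changes $\hat f_n$ by at most $\|K-K'\|_1$ in $L_1$. After convolving with a narrow Fejér kernel, we may therefore assume that $\tilde K(u)=0$ for $|u|>T$.

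By C and Lemma 2.4 there are constants $\ell=\ell_n\to0$ such that

$$\mathrm P(h_n\ge\ell)\to1,\qquad(\tau_n+\gamma_n)/\ell^{d+3}\to0 .$$

In particular $\delta/\ell\to0$. We work on the event $h_n\ge\ell$ and write $h=h_n$. By Plancherel's theorem,

$$\|\hat f_n-K_h*\nu*\rho\|_2^2\le\int_{|u|\le T/\ell}|\tilde\mu-\tilde\nu\tilde\rho|^2du .$$

By (2.7) the right side has expectation at most $M(\delta/\ell)^{d+1}\to0$. It is therefore enough to prove that

$$\|K_h*\nu*\rho-f\|_1\to0\quad\text{in probability}.\tag{2.9}$$

Indeed, $\hat f_n$ then converges to $f$ in $L_1$ on every ball, and both functions are p.d.f.'s.

By John's ellipsoid theorem there is a positive definite matrix $S=S_n$ such that

$$|Su|\le N(u)+\ell|u|\le\sqrt d\,|Su|\qquad(u\in\mathbb R^d).\tag{2.10}$$

Clearly $S\to0$. The ch.f. of $S^{-1}D_0$ at $v$ has modulus $\theta(b)$ for a sequence $b$ with

$$\|b\|_*\le\sqrt d\,|v|,\qquad \max_j|b_j|\le\sqrt d\,|v|\delta/\ell .$$

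By (2.3) the symmetrizations of $S^{-1}D_0$ are tight. We may thus choose $a_n$ so that $S^{-1}D_0$ is tight, and then $D_0\to0$ in probability. By (2.4), every limit law of $S^{-1}D_0$ has a ch.f. without zeros.

Fix a Schwartz function $V$ such that $\tilde V$ has compact support, $0\le\tilde V\le1$, and $\tilde V=1$ on the unit ball. For $0<\varepsilon\le1$ define $V_\varepsilon$ by $\tilde V_\varepsilon(u)=\tilde V(\varepsilon Su)$. We claim that for fixed $\varepsilon$

$$\|V_\varepsilon*\nu-f\|_1\to0.\tag{2.11}$$

It suffices to consider a subsequence along which $S^{-1}D_0$ has a limit law $\lambda_\infty$. Wiener's lemma ([14], Section 7.2) states that a compactly supported Fourier transform of an $L_1$ function remains such a transform after division by a ch.f. without zeros. So there is a $k\in L_1$ with $\tilde k(v)\tilde\lambda_\infty(v)=\tilde V(\varepsilon v)$.

Define $k_S$ by $\tilde k_S(u)=\tilde k(Su)$. By (2.2) and a change of variables, $\|V_\varepsilon-k_S*\lambda\|_1\to0$. Since $\lambda*\nu=f$,

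$$\|V_\varepsilon*(\nu-f)\|_1\le\|k\|_1\|f-\lambda*f\|_1+o(1)\to0 .$$

Also $V_\varepsilon*f\to f$ in $L_1$, and (2.11) follows.

Now $\mathrm E\|\rho*f-f\|_1\le\mathrm E\|f(\cdot-D_0)-f\|_1\to0$, and $h\to0$ in probability. Hence (2.11) implies

$$\|K_h*V_\varepsilon*\nu*\rho-f\|_1\to0\quad\text{in probability}.\tag{2.12}$$

It remains to remove $V_\varepsilon$. Define $W$ by $\tilde W(u)=\tilde V(\ell u/T)$, and put $w=W*(\rho-V_\varepsilon*\rho)$. Since $K_h*W=K_h$, the left sides of (2.9) and (2.12) differ by at most $\|w\|_1$.

We have $\mathrm E|w|\le|W|*\lambda+|W|*|V_\varepsilon|*\lambda$. By (2.10), the images under $S^{-1}$ of the measures on the right are tight, uniformly in $n$ and $\varepsilon$. Thus the expected integral of $|w|$ over $\{|S^{-1}x|>R\}$ is at most a quantity $\eta(R)$, independent of $n$ and $\varepsilon$, which tends to zero as $R\to\infty$. The integral of $|w|$ over $\{|S^{-1}x|\le R\}$ is at most $M(R^d\det S)^{1/2}\|w\|_2$.

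The transform $\tilde w$ vanishes unless $|Su|\ge1/\varepsilon$ and $|u|\le M/\ell$. In this region (2.8) applies for large $n$, and $N(u)\ge|Su|-M$. Consequently

$$\det S\cdot\mathrm E\|w\|_2^2\le M\int_{|v|\ge1/\varepsilon}e^{-c|v|}dv+M(\gamma_n+\delta^{d+2})\ell^{-d-1}.$$

The last term tends to zero. Choosing first $R$ large and then $\varepsilon$ small makes $\limsup\mathrm E\|w\|_1$ as small as we please. Together with (2.12) this proves (2.9), and with it the theorem.

Consider now finitely many populations with p.d.f.'s $f_i$ and prior probabilities $p_i$. A new observation $x$, independent of the training data, is assigned to a population which maximizes $p_i\hat f_{i,n}(x)$.

**COROLLARY 2.6.** *Suppose that each training series, after subtraction of its known mean, is a linear process satisfying A and B. Let $\hat f_{i,n}$ be the corresponding estimator (2.1), with C in force, translated back by that mean. Then the conditional probability of misclassification converges in probability to the Bayes error.*

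PROOF. The excess over the Bayes error is at most $\sum p_i\|\hat f_{i,n}-f_i\|_1$.

The value of the mean was used only in Lemma 2.2. If the mean is unknown but a second, independent realization $X_t'$ is available, one may compute $\Gamma_n$ from $X_t-X_t'$. Lemma 2.2 applies to these differences, and Lemma 2.4 remains valid because (2.5) is uniform in $a$. Thus two realizations suffice for Theorem 2.1. We show next that one does not.

## 3. The need for a known mean and for a tail condition

From now on $d=1$. An estimator is a sequence of measurable maps $T_n:\mathbb R^n\to L_1$. We write $X^g$ for the process (1.1) with filter $g=(g_r)$, $f_g$ for its p.d.f., and $|g|$ for the $\ell_2$ norm.

Let $\psi_v$ be the normal p.d.f. with mean zero and variance $v$. For a p.d.f. $f$ put $\zeta(f)=\int\min(f,\psi_1)$. Then for every Borel set $C$,

$$0<\zeta(f)\le\int_{C^c}f+\int_C\psi_1.\tag{3.1}$$

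The number $\zeta(f)/2$ is the Bayes error for discriminating between $f$ and $\psi_1$ with equal priors. A classification rule assigns to $f$ a set $C_n$ which depends measurably on the data. Its error is half the right side of (3.1) with $C=C_n$. The rule is consistent if this error tends to $\zeta(f)/2$ in probability.

**THEOREM 3.1.** *Let $\mathrm P(Z_1=\pm1)=1/2$. Consider the processes $b+X^g_t$, with $b$ real and $|g|<\infty$, which have a p.d.f. No estimator is consistent for all of them, and neither is any classification rule.*

Until this theorem is proved, $Z_t=\pm1$. We denote by $\xi$ a standard normal r.v. independent of everything else. In expressions such as $X^g+\sigma\xi$, the same $\xi$ is added at all times.

Let $\Lambda$ be the set of integers in $\bigcup_{k\ge1}[2\cdot4^k,3\cdot4^k]$. Let $\mathcal D$ consist of the square summable filters such that, for some $\eta>0$ and all large $r\notin\Lambda$,

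$$g_r=\eta2^{-k}\ \text{ if }r=4^k,\qquad g_r=0\ \text{ if $r$ is not a power of }4 .$$

Let $\mathcal D_0$ consist of the members of $\mathcal D$ with only finitely many nonzero coefficients on $\Lambda$. For $g\in\mathcal D$, any $n$, and all large $k$, we can write

$$X_t^g=F_t+\eta2^{-k}U_t,\qquad U_t=\sum_{i\ge1}2^{-i}Z_{t-4^{k+i}}.\tag{3.2}$$

Here $U_1,\dots,U_n$ are i.i.d., uniform on $[-1,1]$, and independent of $(F_1,\dots,F_n)$. In particular, $(X_1^g,\dots,X_n^g)$ has a p.d.f. The decomposition persists, with the same $k$, when a filter supported on $\Lambda$ is added to $g$.

Put $\omega(w)=\{\sum_r(w_r-w_{r-1})^2\}^{1/2}$.

**LEMMA 3.2.** *Let $g\in\mathcal D$. Let $w^j$ be filters supported on $\Lambda$ with $|w^j|^2\to v<\infty$ and $\omega(w^j)\to0$. Then $\max_r|w_r^j|\to0$, and the finite dimensional laws of $X^{g+w^j}$ converge in total variation to those of $X^g+\sqrt v\,\xi$. For every $v$ there are such $w^j$ with finite supports and $|w^j|^2=v$.*

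PROOF. We have $\max_rw_r^2\le2|w|\omega(w)$ and $\mathrm E(X_t^w-X_0^w)^2\le t^2\omega(w)^2$. Thus $X_0^{w^j}$ is asymptotically normal with variance $v$ and asymptotically independent of any finite set of the $Z_t$. Also $X_t^{w^j}-X_0^{w^j}\to0$ in probability. This gives weak convergence for any square summable $g$. Apply this to the filter of $F$ in (3.2), and use (2.2). For the last assertion, take $w^j$ constant on the $j$th interval of $\Lambda$ and zero elsewhere.

The next lemma shows that a distribution concentrated on a small set can be hidden by one small random shift, common to all the observations.

**LEMMA 3.3.** *Fix $0<\vartheta<1$, $\sigma>0$ and $n$. Let $a_i=2^{-i}\vartheta^{\min(i,L)/L}$ for $i\ge0$, and let $Y_1,\dots,Y_n$ be independent copies of $Y=\sum_{i\ge1}a_iZ_i$. Then $Y$ is uniform on a set of Lebesgue measure $2\vartheta$. As $L\to\infty$, the law of $(Y_t+\sigma\xi)_{t\le n}$ converges in total variation to that of $(U_t+\sigma\xi)_{t\le n}$.*

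PROOF. The sum $\sum_{i>L}a_iZ_i$ is uniform on an interval of length $2\vartheta2^{-L}$. Its $2^L$ translates by $\sum_{i\le L}\pm a_i$ do not overlap, because $a_i\ge\sum_{j>i}a_j$. This proves the first assertion. It also shows that the ch.f. $\varphi_Y$ satisfies $\int|\varphi_Y|^2=\pi/\vartheta$.

For every $j\ge0$, the r.v. $a_j^{-1}\sum_{i>j}a_iZ_i$ differs from a uniform r.v. on $[-1,1]$ by at most

$$e_L=\sum_{i\ge1}2^{-i}(1-\vartheta^{i/L})\to0 .$$

Let $\varphi_U(u)=\sin u/u$. For $|u|\le R$ we get $|\varphi_Y(u)-\varphi_U(u)|\le Re_L$. For $|u|>R$ and $\vartheta^{1/L}\ge2/3$, there is a $j$ with $R<a_j|u|\le3R$, whence $|\varphi_Y(u)|\le1/R+3Re_L$. It follows that $s_L=\sup|\varphi_Y-\varphi_U|\to0$.

The ch.f.'s of the two random vectors differ by at most

$$s_L\exp\{-\sigma^2(u_1+\dots+u_n)^2/2\}\sum_{t=1}^n\prod_{s\ne t}\big(|\varphi_Y(u_s)|+|\varphi_U(u_s)|\big).$$

Integrating the square of the $t$th term first in $u_t$, we see that this function has $L_2$ norm $O(s_L)$. The p.d.f.'s therefore converge in $L_2$. Since the limit is a p.d.f., they converge in $L_1$.

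PROOF OF THEOREM 3.1. For a consistent estimator put

$$\zeta_n=\int\min(|T_n|,\psi_1),\tag{3.3}$$

so that $|\zeta_n-\zeta(f)|\le\|T_n-f\|_1$. For a consistent rule put $\zeta_n=\int_{C_n}\psi_1$. In both cases, for every process in the class,

$$\zeta_n\le\zeta(f)+o_P(1).\tag{3.4}$$

Let $P_g^n$ be the law of $(X_1^g,\dots,X_n^g)$. The metric $|g-g'|+\sum_n2^{-n}\|P_g^n-P_{g'}^n\|_1$ on the square summable filters is complete. Let $\overline{\mathcal D}_0$ be the closure of $\mathcal D_0$. All its members have p.d.f.'s. The sets

$$O_m=\{g\in\overline{\mathcal D}_0:\ P_g^n(\zeta_n<1/m)>1-1/m\text{ for some }n\ge m\}$$

are open in $\overline{\mathcal D}_0$. We show that they are dense.

Fix $g\in\mathcal D_0$, $n_0$ and $\varepsilon>0$. Choose $k$ so that (3.2) holds with $n=n_0$ and $\eta2^{-k}<\varepsilon$. Choose $0<\sigma<\varepsilon$ so that adding $\sigma\xi$ changes $P_g^{n_0}$ by less than $\varepsilon$. Obtain $g^*\in\mathcal D_0$ from $g$ by replacing the weights $2^{-i}$ in (3.2) by the $a_i$ of Lemma 3.3.

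The r.v. $F_1$ takes finitely many values. We can therefore choose $\vartheta$ so that, for every $L$, $f_{g^*}$ vanishes outside a set of measure less than $1/m$. By Lemma 3.3 we can then choose $L$ so that the $n_0$-dimensional laws of $X^{g^*}+\sigma\xi$ and $X^g+\sigma\xi$ differ by less than $\varepsilon$.

Every translate of $f_{g^*}$ has $\zeta<1/m$. Apply (3.4) to $b+X^{g^*}$ and average over $b=\sigma\xi$. We find an $n\ge m$ such that, for the data $X^{g^*}+\sigma\xi$, the event $\zeta_n<1/m$ has probability greater than $1-1/m$. By Lemma 3.2 with $v=\sigma^2$, there is a filter $g'=g^*+w$ in $\mathcal D_0\cap O_m$ such that

$$|g'-g|<2\varepsilon,\qquad\|P_{g'}^{n_0}-P_g^{n_0}\|_1<3\varepsilon .$$

Hence $O_m$ is dense.

By Baire's theorem some $g$ belongs to every $O_m$. For $X^g$, a subsequence of $\zeta_n$ tends to zero in probability. For an estimator this contradicts $\zeta(f_g)>0$. For a rule it implies $\int_{C_n}f_g\to0$ along the subsequence, so that the error tends to $1/2$. But the Bayes error is less than $1/2$, since the ch.f. $\prod\cos(g_ru)$ has zeros and so $f_g\ne\psi_1$. This completes the proof.

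We call an estimator *regular* if each map $T_n:\mathbb R^n\to L_1$ is continuous Lebesgue almost everywhere. The estimator (2.1) with $h_n=\Gamma_n^{1/5}$ is regular.

**THEOREM 3.4.** *No regular estimator is consistent for all processes (1.1) which satisfy A and in which $Z_1$ is symmetric with $\mathrm E|Z_1|^p<\infty$ for every $0<p<2$.*

We first fix some notation which is also used in Section 4. For a regular estimator define $\zeta_n$ by (3.3), and let $G_{n,m}$ be the interior of $\{x\in\mathbb R^n:\zeta_n(x)<1/m\}$. By regularity these two sets differ by a Lebesgue null set.

For a given nondegenerate law of $Z_1$ with mean zero, let $\mathcal G$ be the set of filters for which (1.1) converges in $L_1$ and has a p.d.f. Give it the metric

$$\Delta(g,g')=\mathrm E|X_0^g-X_0^{g'}|+\|f_g-f_{g'}\|_1 .$$

By martingale convergence, every element of the closed linear span of $Z_0,Z_{-1},\dots$ in $L_1$ is an $L_1$-convergent series. Hence $\mathcal G$ is complete. The probability that $X^g$ lies in a given open set is lower semicontinuous on $\mathcal G$.

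The space $\mathcal G$ contains the filter $q$ in which $2^{-k}$ occurs $k^2$ times, for each $k\ge1$. Indeed, $|\varphi_0|\le e^{-c}$ on some interval $[a,2a]$ with $a>0$. The ch.f. of $X_0^q$ is then at most $e^{-ck^2}$ in modulus on $[a2^k,a2^{k+1}]$, and so it is integrable.

PROOF OF THEOREM 3.4. Let $x_k=2^{k^2}$ and $p_k=k!/x_k^2$ for $k\ge1$. Let $Z_1$ take each of the values $\pm x_k$ with probability $p_k/2$, and the value zero otherwise. All its moments of order below two are finite. Moreover

$$\mathrm E(Z_1^2;|Z_1|<x_k)\le2x_k^2p_k/k,\qquad\mathrm E(|Z_1|;|Z_1|\ge x_k)\le2x_kp_k,\tag{3.5}$$

and $\mathrm P(|Z_1|>x_k)=o(p_k)$. Hence, uniformly for bounded $y$,

$$\varphi_0(y/x_k)=1-p_k(1-\cos y)+o(p_k).\tag{3.6}$$

Suppose that a regular estimator is consistent throughout the class. It suffices to show that each open set

$$O_m'=\{g\in\mathcal G:\ \mathrm P((X_1^g,\dots,X_n^g)\in G_{n,m})>1/2\text{ for some }n\ge m\}$$

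is dense. A filter in their intersection then contradicts $\zeta_n\to\zeta(f_g)>0$.

Fix $g\in\mathcal G$, $0<\varepsilon<1/2$, and an index $r_0$ with $a=|g_{r_0}|>0$. Introduce the following r.v.'s, independent of one another and of the $Z_t$:

* $N$, Poisson with mean $\lambda$;
* $\alpha_i$, uniform on $[\sigma,2\sigma]$;
* $e_{it}$, uniform on $\{x:1\le|x|\le1+\beta\}$, where $0<\beta\le1$.

Let $\bar g$ be a finite initial section of $g$ which contains $g_{r_0}$, and put

$$W_t=\sum_{i\le N}\alpha_ie_{it},\qquad Y_t=\sum_r\bar g_r(Z_{t-r}+W_{t-r}).$$

Then $Y_0=X_0^{\bar g}+R$, where $R=\sum_{i\le N}\alpha_iE_i$ and $E_i=\sum_r\bar g_re_{i,-r}$. We have $\mathrm ER^2\le16\lambda\sigma^2|g|^2$. By symmetry $\mathrm P(|E_i|\ge a)\ge1/2$. So, outside an event of probability $e^{-\lambda/2}$, the conditional law of $R$ given $N$ and the $E_i$ has a uniform convolution factor of length at least $\sigma a$. Therefore

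$$\|\mathcal L(Y_0)-f_g\|_1\le2e^{-\lambda/2}+\frac{2\,\mathrm E|X_0^g-X_0^{\bar g}|}{\sigma a}+\mathrm E\|f_g(\cdot-R)-f_g\|_1 .$$

Choose $\lambda$, then $\sigma$, then $\bar g$, so that for all $\beta$ the right side is less than $\varepsilon$, and so that $16\lambda\sigma|g|+\mathrm E|X_0^g-X_0^{\bar g}|<\varepsilon$.

Given $N\ge1$ and the $\alpha_i$, the process $Y$ is a finite moving average which belongs to the class in the theorem. Its finite dimensional laws have p.d.f.'s. As $\beta\to0$ its marginal law converges weakly to a discrete law. By (3.1), applied to a small open set containing the atoms, its value of $\zeta$ tends to zero. By consistency and regularity we can thus choose $\beta$, and then $n\ge m$, so that

$$\mathrm P((Y_1,\dots,Y_n)\in G_{n,m})>1/2.\tag{3.7}$$

We now imitate $Y$ with the original $Z_t$. Let $(e_r)$ be a fixed realization of i.i.d. copies of $e_{11}$ in which the empirical laws of blocks of every length converge to their true laws. Put $L=[\lambda/p_k]$ and

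$$w_r=\sigma(r/L)e_r/x_k\quad(L<r\le2L),\qquad w_r=0\ \text{ otherwise}.$$

For finitely many nonzero $u_t$, (3.6) shows that as $k\to\infty$

$$\prod_j\varphi_0\Big(\sum_tu_tw_{t-j}\Big)\to\exp\Big\{-\lambda\,\mathrm E\Big(1-\cos\big(\alpha_1\textstyle\sum_tu_te_{1t}\big)\Big)\Big\}.$$

Thus the finite dimensional laws of $X^w$ converge to those of $W$. On any fixed time interval, $X^w$ is eventually independent of the $Z_t$ in that interval. Hence the finite dimensional laws of $X^{\bar g+\bar g*w}$ converge to those of $Y$.

Let $b=\bar g*w$. The choice of $(e_r)$ gives $x_k^2|b|^2/L\to\mathrm E(\alpha_1^2E_1^2)\le16\sigma^2|g|^2$, and eventually $b$ has at most $2L$ nonzero terms. By (3.5), for large $k$,

$$\mathrm E|X_0^b|\le|b|(2x_k^2p_k/k)^{1/2}+(2L)^{1/2}|b|\,2x_kp_k\le16\lambda\sigma|g| .$$

Finally, obtain $g'\in\mathcal G$ by placing the filter $\eta q$ beyond the support of $\bar g+b$. For fixed $\eta>0$, (2.2) gives $f_{g'}\to\mathcal L(Y_0)*f_{\eta q}$ in $L_1$ as $k\to\infty$. Take $\eta$ small and then $k$ large. Then $\Delta(g,g')<3\varepsilon$. Since $G_{n,m}$ is open, (3.7) also gives $g'\in O_m'$. This proves the theorem.

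## 4. Almost sure convergence

We finally show that the mode of convergence in Theorem 2.1 cannot be improved by any regular estimator.

**THEOREM 4.1.** *Let $\mathrm P(Z_1=\pm1)=1/2$. There is no regular estimator such that $\|T_n-f_g\|_1\to0$ a.s. for every square summable $g$ for which $X_1^g$ has a p.d.f.*

The argument is suggested by the fact that a Brownian bridge of random length can end without warning (Bedini, Buckdahn and Engelbert [2]). The part of $X_t$ which has not yet been averaged out behaves like such a bridge, and an estimator can mistake one of its zeros for its end. No result of [2] is used.

PROOF. Suppose that such an estimator exists. Let $E_m$ be the open set of sequences $x$ such that $(x_1,\dots,x_n)\in G_{n,m}$ for some $n\ge m$. For each $g\in\mathcal G$ we have $\zeta_n\to\zeta(f_g)>0$ a.s., and so $\mathrm P(X^g\in E_m)\to0$ as $m\to\infty$.

The closed sets $\{g:\mathrm P(X^g\in E_m)\le1/2\}$ therefore cover $\mathcal G$. By Baire's theorem one of them contains an open ball $O$. Fix this $m$, and write

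$$E=E_m,\qquad p(g)=\mathrm P(X^g\in E),\qquad\kappa=(7m)^{-2}.$$

Since the finite dimensional laws have p.d.f.'s when $g\in\mathcal D$, consistency and regularity imply that

$$p(g)=1\qquad\text{if }g\in\mathcal D\text{ and }\zeta(f_g)<1/m.\tag{4.1}$$

Start at the center of $O$ and apply Lemma 4.2 below $\lceil7a/\kappa\rceil$ times. The total distance moved is at most $2\lceil7a/\kappa\rceil a^{-2}$, so for large $a$ we never leave $O$. But $p$ increases by at least $7/13$. This contradicts $p\le1/2$ on $O$.

**LEMMA 4.2.** *In the setting of the preceding proof, for every $g\in O$ and $a\ge1$ there is a $g'\in\mathcal G$ such that*

$$\Delta(g,g')\le2a^{-2},\qquad p(g')\ge p(g)+\kappa/(13a).$$

PROOF. Let $\varepsilon>0$. The filters in $\mathcal D_0$ with dyadic rational coefficients and with $\eta$ a power of two are dense in $\mathcal G$. To see this, first choose a uniform law of small dyadic half-width, so that convolution with it changes $f_g$ little. Then approximate $g$ by a finite dyadic filter, append the uniform term as in (3.2), and use (2.2).

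Choose such a filter $\bar g\in O$ with $\Delta(g,\bar g)<\varepsilon$ and $p(\bar g)>p(g)-\varepsilon$. There is a set $E_0\subset E$, a finite union of open boxes in finitely many coordinates, such that

$$p(g)-\varepsilon<\mathrm P(X^{\bar g}\in E_0)<2/3.\tag{4.2}$$

The boundary of $E_0$ has probability zero. Thus (4.2) also holds for all filters close to $\bar g$ in $\ell_2$.

For large $k$, (3.2) reads $X_t^{\bar g}=F_t+\delta U_t$, where $\delta=\eta2^{-k}\le1$ and $F_t\in\delta\mathbb Z$. Put

$$v_0=\kappa^2\delta^2,\qquad v_1=a^2\delta^2 .$$

Take $k$ so large that $F$ involves only lags up to $4^k$ and the following hold: $(a+2)\delta<\varepsilon$; (4.2) is valid for all filters within $(a+2)\delta$ of $\bar g$; and $\|f_{\bar g}*\psi_{v_1}-f_{\bar g}\|_1<\varepsilon$.

Let $g^*$ be the filter of $F_t+\kappa\delta U_t$. Let $\mathcal B$ be the set of filters $y$ supported on $\Lambda\cap(4^k,\infty)$ with $|y|^2\le v_0$. Give $\mathcal B$ the metric $\omega(y-y')$. A Cauchy sequence in this metric converges coordinatewise. By Fatou's lemma, $\mathcal B$ is complete and $|y|^2$ is lower semicontinuous on it.

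For $y\in\mathcal B$ we have $X_0^{g^*+y}=F_0+R$, where $R$ is independent of $F_0$, $\mathrm ER=0$ and $\mathrm ER^2\le2v_0$. In (3.1) take $C$ to be the $\sqrt\kappa\,\delta$-neighborhood of $\delta\mathbb Z$. This gives

$$\zeta(f_{g^*+y})\le2\kappa+4\sqrt\kappa<1/m .$$

Define

$$u_y(b)=\mathrm P(b+X^{g^*+y}\in E\setminus E_0).$$

By (4.1) and (4.2), $u_y(0)>1/3$. The set $E\setminus E_0$ is an increasing union of sets which depend on finitely many coordinates, and the finite dimensional laws have p.d.f.'s. Hence $u_y$ is lower semicontinuous, and

$$(u_y*\psi_v)(0)\ge1/3\qquad\text{for all sufficiently small }v>0.\tag{4.3}$$

If $w^j$ is as in Lemma 3.2, that lemma gives in the same way

$$\liminf_j u_{y+w^j}(b)\ge(u_y*\psi_v)(b),\tag{4.4}$$

where $\psi_0$ is the unit mass at zero. Also $|y+w^j|^2\to|y|^2+v$, because $w^j\to0$ weakly in $\ell_2$.

For $0\le t\le v_0$ put

$$k_t=3(v_0v_1)^{1/2}\psi_{v_1+v_0-t}-\int_0^{v_0-t}\psi_s\,ds .$$

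Since $\psi_s\le(s'/s)^{1/2}\psi_{s'}$ for $s\le s'$, and $v_0\le v_1$, we have $k_t\ge0$. The semigroup property gives

$$k_{t+v}*\psi_v=k_t+\int_0^v\psi_s\,ds\qquad(t+v\le v_0).$$

Define the bounded nonnegative functional

$$J(y)=\int u_y(b)\,k_{|y|^2}(b)\,db .$$

If $w^j$ is as in Lemma 3.2 and $y+w^j\in\mathcal B$, then (4.4) and Fatou's lemma yield

$$\liminf_jJ(y+w^j)\ge J(y)+\int_0^v(u_y*\psi_s)(0)\,ds.\tag{4.5}$$

This has two consequences. First, passing to subsequences shows that $J$ is lower semicontinuous on $\mathcal B$. Second, put $H(y)=J(y)-|y|^2/4$. By (4.3), if $|y|^2<v_0$ there is a $v>0$ such that

$$\sup_{\mathcal U}H\ge H(y)+v/12\qquad\text{for every neighborhood }\mathcal U\text{ of }y.\tag{4.6}$$

We now make a nested selection, as in proofs of Ekeland's principle [7]. Start with $y_0=0$ and $\mathcal U_0=\mathcal B$. Choose $y_j\in\mathcal U_{j-1}$ with

$$H(y_j)\ge\max\Big\{H(y_{j-1}),\ \sup_{\mathcal U_{j-1}}H-1/j\Big\}.$$

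Then choose an open ball $\mathcal U_j$ about $y_j$, of radius at most $1/j$, whose closure lies in $\mathcal U_{j-1}$ and on which $J\ge J(y_j)-1/j$.

The $y_j$ converge to a point $y$ which belongs to every $\mathcal U_j$. We have $J(y)\ge J(y_j)-1/j$ and $|y|^2\le\liminf|y_j|^2$. Hence

$$H(y)\ge\lim_jH(y_j)=\lim_j\sup_{\mathcal U_j}H\ge H(0)\ge0 .$$

By (4.6) this forces $|y|^2=v_0$. Therefore $J(y)\ge v_0/4$, which means that

$$(u_y*\psi_{v_1})(0)\ge\kappa/(12a).$$

Take $g'=g^*+y+w^j$, where $w^j$ is as in Lemma 3.2 with $|w^j|^2=v_1$, and $j$ is large. Then $|g'-\bar g|\le(a+2)\delta$. By (4.2) and (4.4),

$$p(g')\ge p(g)+\kappa/(12a)-2\varepsilon .$$

By Lemma 3.2 we may also suppose that $f_{g'}$ is within $\varepsilon$ of $\mathcal L(F_0+R)*\psi_{v_1}$ in $L_1$. For any r.v. $Q$ with mean zero, Taylor's formula gives $\|\mathcal L(Q)*\psi_v-\psi_v\|_1\le\mathrm EQ^2/v$. Applying this to $R$ and to $\delta U_0$, we obtain

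$$\|\mathcal L(F_0+R)*\psi_{v_1}-f_{\bar g}*\psi_{v_1}\|_1\le(2v_0+\delta^2/3)/v_1\le a^{-2}.$$

Thus $\Delta(g,g')\le a^{-2}+4\varepsilon$. The lemma follows on taking $\varepsilon$ small.
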